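# Finding a Local Minimum of a Single ReLU Neuron Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared loss of a single ReLU neuron can have exponentially many local minima, and finding the best one is NP-hard. We determine how hard it is to find any of them. For nonnegative labels the problem is PLS-complete, even if the labels are binary, the inputs are whitened, and each input has at most six nonzero entries. The same holds for leaky ReLUs and for the amplitude loss of real phase retrieval, with or without weight decay. In contrast, for $n$ examples with binary labels and inputs of equal norm, an exact local minimum of the ReLU loss can be found by solving at most $n^2+1$ convex quadratic programs. With negative labels the problem becomes NP-hard.

## 1 Introduction

Fitting one neuron to examples $(a_1,y_1),\dots,(a_n,y_n)\in\mathbb Q^d\times\mathbb Q$ by least squares means solving

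$$\min_{w\in\mathbb R^d} L(w):=\sum_{i=1}^n\big(\phi(\langle a_i,w\rangle)-y_i\big)^2+\lambda\|w\|^2,\qquad \phi(u)=\max\{u,\alpha u\},\tag{1}$$

where $\alpha\in[-1,1)$ and $\lambda\ge0$ are fixed rationals. The choice $\alpha=0$ gives the ReLU, $\alpha\in(0,1)$ a leaky ReLU, and $\alpha=-1$ real phase retrieval. Labels are nonnegative unless stated otherwise.

Global minimization is NP-hard for the ReLU (Manurangsi & Reichman, 2018; Dey et al., 2020). Training methods aim only for a local minimum, and these results say nothing about that goal. To our knowledge, it has remained open whether a local minimum of (1) can be found in polynomial time.

The usual route to such a hardness result stores a cut at a vertex of a cube, so that each improving flip is a descent direction. That route is not available here. Problem (1) has no constraints, each piece of $L$ is convex, and each kink is concave. A bit stored in an activation therefore reinforces itself, and a small gain elsewhere cannot flip it.

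We get around this by encoding a binary search in which each bit is decided by terms of nearly its own scale. Our results are the following.

- Finding a local minimum of (1) is PLS-complete for every $\alpha$ and $\lambda$, even on whitened sparse data with labels in $\{0,1\}$ (Theorem 4.1).
- Finding a fixed point of alternating minimization for real phase retrieval is PLS-complete (Corollary 4.6).
- A variant of the DC algorithm finds an exact local minimum in polynomial time when labels lie in $[0,1]$ and the positive labels and their leverage scores are at least inverse polynomial (Theorem 3.1). Neither lower bound can be dropped unless all of PLS is solvable in polynomial time.
- With labels in $\{-1,1\}$, finding a local minimum is NP-hard (Proposition 4.7).

### 1.1 Additional related work

Auer et al. (1995) showed that a neuron with a bounded activation can have exponentially many local minima. Goel et al. (2021) and Froese et al. (2022) sharpened the hardness of global minimization for ReLUs. Tian & So (2025) and Ye (2026) study how hard it is to test whether a given point of a piecewise affine function is stationary. For (1) with nonnegative labels, testing is easy (Proposition 2.2), and the difficulty lies in the search.

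Among learning problems, PLS-hardness is known for the Hartigan–Wong neighbourhood of $k$-means (Manthey et al., 2024) and for contrastive objectives (Yan et al., 2025). It is also known for second-order stationary points of quadratics over polytopes (Kontogiannis et al., 2026). Approximate first-order stationary points of smooth functions on a box can be found in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2023). Our problem is strictly harder than that unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

Our reduction uses two older ideas. Evaluating a circuit through rapidly decreasing weights goes back to Krentel (1990) and Schäffer & Yannakakis (1991). Locking a circuit after it has been evaluated appears in Skopalik & Vöcking (2008).

## 2 Preliminaries

**Notation.** We write $[u]_+=\max\{u,0\}$ and $\|\cdot\|$ for the Euclidean norm. Let $I=\{i: y_i>0,\ a_i\ne0\}$ and $G=\sum_i a_ia_i^\top+\lambda\,\mathrm{Id}$. The *leverage score* of example $i$ is $\tau_i=a_i^\top G^+a_i$, where $G^+$ is the pseudoinverse. It is positive for $i\in I$.

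**Local search.** A problem in PLS (Johnson et al., 1988) comes with polynomial-time procedures that produce an initial solution, evaluate a solution, and return a better neighbour if there is one. The task is to find a solution with no better neighbour. As usual, the class is closed under polynomial-time reductions of search problems.

Given a graph on $p$ vertices with nonnegative integer weights, let $v(z)$ be the weight of the cut $z\in\{0,1\}^p$. The cut is *locally maximal* if changing one coordinate never increases $v$.

**Theorem 2.1** (Schäffer & Yannakakis, 1991). *Finding a locally maximal cut is PLS-complete.*

**DC structure.** The loss is a difference of convex (DC) functions, $L=g-h$, with

$$g(w)=\sum_i\phi(\langle a_i,w\rangle)^2+\lambda\|w\|^2+\|y\|^2,\qquad h(w)=2\sum_{i\in I}y_i\,\phi(\langle a_i,w\rangle).$$

The function $\phi^2$ is convex with a $2$-Lipschitz derivative. Hence $g$ is differentiable and

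$$g(w+\xi)\le g(w)+\langle\nabla g(w),\xi\rangle+\xi^\top G\xi.\tag{2}$$

A *pattern* $s\in\{\alpha,1\}^I$ defines the convex function $L_s(w)=g(w)-2\sum_{i\in I}y_is_i\langle a_i,w\rangle$, and $L=\min_sL_s$.

**Proposition 2.2.** *For every $w$:*

*a) $L$ is differentiable at $w$ if and only if $\langle a_i,w\rangle\neq0$ for all $i\in I$.*

*b) $w$ is a local minimum if and only if $L$ is differentiable at $w$ and $\nabla L(w)=0$.*

*Proof.* Let $I_0=\{i\in I:\langle a_i,w\rangle=0\}$. The directional derivatives satisfy

$$L'(w;\xi)+L'(w;-\xi)=-2(1-\alpha)\sum_{i\in I_0}y_i|\langle a_i,\xi\rangle|.$$

If $I_0\neq\emptyset$, this is negative for some $\xi$, so $w$ is neither a point of differentiability nor a local minimum. Otherwise $L$ agrees near $w$ with one of the convex differentiable functions $L_s$. ∎

## 3 Local Minimization via Pattern Switching

The DC algorithm (Pham Dinh & Le Thi, 1997) alternates between choosing a pattern and minimizing $L_s$. It can halt on a kink. The remedy is to try neighbouring linearizations, as El Halabi et al. (2023) do for set functions and Li et al. (2025) do for $k$-means.

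**Algorithm 1.** Given $w^0$, choose $s$ with $L_s(w^0)=L(w^0)$ and repeat:

1. Compute a minimizer $w$ of $L_s$.
2. Look for $i\in I$ with $s_i=1$ and $\langle a_i,w\rangle\le0$, or with $s_i=\alpha$ and $\langle a_i,w\rangle\ge0$.
3. If there is none, return $w$. Otherwise switch $s_i$ to its other value.

**Computational complexity.** We have $\phi(u)^2=\alpha^2u^2+(1-\alpha^2)\min\{r^2:r\ge u\}$ and $L_s\geq L\ge0$. Step 1 is therefore a convex quadratic program that is bounded below. It has a rational minimizer, computable in polynomial time (Kozlov et al., 1980).

**Theoretical guarantees.** Each switch gains an amount that depends only on the switched example.

**Theorem 3.1.** *For Algorithm 1:*

*a) Switching $s_i$ decreases $\min L_s$ by at least $(1-\alpha)^2y_i^2\tau_i$.*

*b) The output is a local minimum with loss at most $L(w^0)$. If $I\neq\emptyset$, the number of switches is at most*

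$$\frac{\|y\|^2}{(1-\alpha)^2\min_{i\in I}y_i^2\tau_i}.$$

*c) Finding a local minimum of (1) is in PLS.*

*Proof sketch.* A switch does not increase the value at $w$, and it creates a gradient proportional to $y_ia_i$. Inequality (2) turns that gradient into a decrease. The full proof is in Appendix A.1.

**Corollary 3.2.** *Let $\lambda=0$ and $y\in\{0,1\}^n$. Suppose that the inputs have equal norms, or share a constant nonzero coordinate. Then Algorithm 1 makes at most $n^2/(1-\alpha)^2$ switches.*

*Proof.* It suffices to show $\tau_i\ge1/n$ for $i\in I$. With equal norms, $\tau_i\ge\|a_i\|^2/\operatorname{tr}G=1/n$. In the second case, note that $\tau_i$ is a diagonal entry of the projection onto the column space of the data matrix. That space contains $\mathbf 1$, so the projection dominates $\mathbf 1\mathbf 1^\top/n$. ∎

A constant coordinate is a trainable bias. For the unregularized ReLU it also creates a trivial local minimum, at which every example is inactive. This is why (1) does not impose a bias.

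## 4 Hardness via Binary Search

**Theorem 4.1.** *For all fixed rational $\alpha\in[-1,1)$ and $\lambda\ge0$, finding a local minimum of (1) with nonnegative labels is PLS-complete. Hardness holds when $\sum_ia_ia_i^\top=2\,\mathrm{Id}$ and each input has at most six nonzero entries, together with either of these restrictions:*

*a) all labels are in $\{0,1\}$;*

*b) all labels are in $[0,1]$, and $\tau_i\ge 1/((3+2\lambda)n^2)$ for all $i\in I$.*

*It remains PLS-hard to find a point of differentiability with $\|\nabla L\|\le\epsilon_0$, for a tolerance $\epsilon_0>0$ given in binary.*

Fix an instance of Theorem 2.1, and an integer $m\ge1$ of polynomial size with $v(z)<2^m$ for all $z$. We pass from cuts to ladders, then to a convex reward on Boolean variables, and finally to an unconstrained function that can be written as (1).

**Ladders.** A ladder has a *slot* $k=(\ell,r)$ for each level $\ell\in\{1,\dots,m+1\}$ and each $r\in\{0,1,2\}$. Slot $k$ holds a cut $z_k$ and a bit $b_k$. Its threshold is

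$$\theta_{\ell,r}=\sum_{j<\ell}b_{j,1}2^{m-j}+r\,2^{m-\ell}.$$

The three thresholds on a level are the endpoints and midpoint of a binary search interval. The set $Z_\ell$ of *candidates* consists of the zero cut and all cuts within Hamming distance one of $b_kz_k$, for slots $k$ on levels $\ell\pm1$.

**Definition 4.2.** A ladder is *stable* if every slot $k=(\ell,r)$ satisfies

$$b_k=1\ \Rightarrow\ v(z_k)\ge\theta_k,\qquad\qquad b_k=0\ \Rightarrow\ \max_{z\in Z_\ell}v(z)<\theta_k.$$

**Lemma 4.3.** *In a stable ladder, $z_{m+1,0}$ is a locally maximal cut.*

*Proof.* Slots on adjacent levels with equal thresholds have equal bits, since the cut of a slot with bit $1$ is a candidate for the other slot.

We show by induction that $b_{\ell,0}=1$ and $b_{\ell,2}=0$. On level $1$ this follows from $\theta_{1,0}=0$ and $\theta_{1,2}=2^m$. Suppose it holds on level $\ell$, and put $r=b_{\ell,1}$. Then $b_{\ell,r}=1$ and $b_{\ell,r+1}=0$. Since $\theta_{\ell+1,0}=\theta_{\ell,r}$ and $\theta_{\ell+1,2}=\theta_{\ell,r+1}$, it holds on level $\ell+1$.

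Let $\theta=\theta_{m+1,0}$, an integer. We have $v(z_{m+1,0})\ge\theta$. By the last induction step, level $m$ has a slot with bit $0$ and threshold $\theta+1$. Every neighbour of $z_{m+1,0}$ lies in $Z_m$, so its value is at most $\theta$. ∎

**Circuits.** A *gate* is a conjunction of at most two literals on distinct variables. Each slot $k=(\ell,r)$ receives four disjoint groups of gates.

1. The *readers* compute $b_j\wedge z_{j,i}$ for all slots $j$ on levels $\ell\pm1$ and all vertices $i$.
2. The *proposal* uses the readers to compute a cut of largest value in $Z_\ell$. Its $p$ output gates are the variables $z_{k,i}$.
3. The *check* uses $z_k$ and the bits $b_{j,1}$, $j<\ell$, to test whether $v(z_k)\ge\theta_k$. We associate $c_k$ *clauses* with it. One clause per gate says that the gate equals the conjunction of its inputs, and one more says that the output is $1$.
4. The *monitor* tests whether all $c_k$ clauses hold. Its output gate is the *flag* $f_k$.

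A clause has at most three variables and at most four satisfying assignments.

Sums of polynomially many binary integers, and comparisons, have polynomial-size circuits of fan-in two and logarithmic depth, constructible in polynomial time (Wegener, 1987, Chapter 3). A best candidate can be selected by comparing all pairs. Thus the circuit of each slot has polynomial size and logarithmic depth. Let $U$ be the set of all gates and all bits $b_k$.

**The reward.** In reverse topological order within each slot, let $\nu_u$ be the least power of two such that

$$\nu_u\ge16\Big(1+\sum_{u'}\nu_{u'}\Big),\tag{3}$$

where $u'$ ranges over the gates of the same slot that have $u$ as an input. Unrolling gives $\nu_u\le\sum32^{j+1}$, summed over paths from $u$, where $j$ is the length of the path. At most $|U|2^j$ paths have length $j$, and $j$ is logarithmic. Hence $\nu_u$ is polynomially bounded.

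Let $P$ be the least power of two that bounds $|U|$ and all $\nu_u$. Note that $c_k\le P$. For a gate $u$ and a slot $k$ on level $\ell$, set

$$R=256P^2,\qquad \eta=R^{-3},\qquad \rho_\ell=R^{m+1-\ell},\qquad \omega_u=\nu_u\rho_\ell,\qquad W_k=R^2\rho_\ell.$$

For $x\in\mathbb R^U$ and a set $\pi$ of literals, let $\operatorname{mis}_\pi(x)$ be the sum of $1-x_u$ over positive literals $u\in\pi$ and of $x_u$ over negative literals $\neg u\in\pi$. At a Boolean point it counts the false literals. Let $\mathrm{in}(u)$ be the input literals of gate $u$. Let $\Pi_k$ list, clause by clause, the satisfying assignments of the clauses of slot $k$, viewed as sets of literals. Define

$$E_u(x)=\omega_u\Big(2\big[x_u+\tfrac12-2\operatorname{mis}_{\mathrm{in}(u)}(x)\big]_+-x_u\Big),\tag{4}$$

$$E_k(x)=W_k\Big(2\sum_{\pi\in\Pi_k}\big[x_{b_k}+\eta(2x_{f_k}-1)-2\operatorname{mis}_\pi(x)\big]_+-(2c_k-1)\,x_{b_k}\Big).\tag{5}$$

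The reward $E$ is the sum of (4) over gates and (5) over slots. The term with $\eta$ lets the light flag switch on the heavy terms of its slot while feeling almost none of their weight.

Call each expression $[\cdot]_+$ a *hinge*. For a set $A$ of hinges, replace those in $A$ by their arguments and the others by zero. The gradient $F^A$ of the resulting affine function is the *force*. A Boolean point $x$ is an *equilibrium* if

$$x_u=1\iff F_u^{A(x)}>0\qquad\text{for all }u\in U,$$

where $A(x)$ is the set of hinges that are *active* at $x$, meaning that their arguments are positive.

**Lemma 4.4.** *The reward has the following properties.*

*a) At a Boolean point, every hinge argument has absolute value at least $\eta$.*

*b) For every set $A$ and every variable $u$ on level $\ell$, $\ \rho_\ell\le|F^A_u|\le R^3\rho_\ell$.*

*c) The values $(b_k,z_k)$ in an equilibrium form a stable ladder.*

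*Proof sketch.* Up to a small remainder, each force is an odd multiple of the variable's own weight, so it cannot vanish. A slot with bit $1$ keeps that bit only if all its clauses hold. A slot with bit $0$ has no heavy force on its gates, so it evaluates the best candidate. The full proof is in Appendix B.1.

**Removing the constraints.** Item b) says that the possible forces on any one variable differ by only a polynomial factor. We can therefore replace the constraint $x_u\in[0,1]$ by a multiple of the squared distance to a grid of polynomial size. This penalty is a convex quadratic minus a sum of hinges. Its interior wells are too shallow to resist even the smallest force.

**Lemma 4.5.** *In polynomial time one can compute a positive diagonal integer matrix $D$ and a rational matrix $B$, whose rows $\beta_1,\dots,\beta_J$ each have between one and six nonzero entries, with the following property. If $w=(t,x)\in\mathbb R\times\mathbb R^U$ and $\chi\in\{\pm1\}^J$ satisfy*

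$$\chi_j\langle\beta_j,w\rangle\ge0\ \text{ for all }j,\qquad\|2D^2w-B^\top\chi\|_\infty\le\tfrac12,\tag{6}$$

*then rounding $\operatorname{sign}(t)\,x$ to the nearest integer vector gives an equilibrium.*

The proof is in Appendix B.2. Condition (6) holds, with $\chi=\operatorname{sign}(Bw)$, wherever

$$\Phi(w)=\|Dw\|^2-\|Bw\|_1$$

is differentiable with $\|\nabla\Phi\|_\infty\le\frac12$. Appendix B.3 realizes $\Phi$ as the loss of a neuron and completes the proof of Theorem 4.1.

**Alternating minimization.** The real form of the method of Gerchberg & Saxton (1972) alternates between guessing signs and solving least squares. A *fixed point* is a pair $(s,w)$, with $s\in\{\pm1\}^n$, such that $w$ minimizes $\sum_i(\langle a_i,w\rangle-s_iy_i)^2$ and $s_i\langle a_i,w\rangle\ge0$ for all $i$.

**Corollary 4.6.** *Finding a fixed point of alternating minimization for real phase retrieval is PLS-complete.*

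The proof is in Appendix B.4.

**Effect of negative labels.** A negative label creates a convex kink, and Proposition 2.2 no longer applies.

**Proposition 4.7.** *For all fixed $\alpha$ and $\lambda$, finding a local minimum of (1) is NP-hard with labels in $\{-1,1\}$ and inputs in $\{0,\pm1\}^d$ that have at most two nonzero entries.*

*Proof sketch.* The origin is either the only local minimum or not a local minimum at all, according to whether a large cut exists. Ahmadi & Zhang (2022) use this device for quadratic programs. The underlying positivity problem for shallow ReLU networks was shown to be NP-hard by Froese et al. (2025). A direct proof is in Appendix B.5.

## 5 Conclusion

With nonnegative labels, finding a local minimum for a single ReLU neuron is as hard as any problem in PLS. The hardness concerns exact or high-accuracy solutions. By Theorem 3.1, it requires examples whose label or leverage score is superpolynomially small. For binary labels, normalizing each input removes the obstruction, whereas whitening the data does not.

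## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

a) Let $w$ minimize $L_s$, and let $s'$ be the pattern after switching $s_i$. Then

$$L_{s'}-L_s=2y_i(s_i-s_i')\langle a_i,\cdot\rangle.$$

The condition in step 2 gives $L_{s'}(w)\le L_s(w)$. Since $\nabla L_s(w)=0$, the gradient $\gamma=\nabla L_{s'}(w)$ equals $\pm2(1-\alpha)y_ia_i$. Applying (2) with $\xi=-G^+\gamma/2$ gives

$$\min L_{s'}\le L_s(w)-\tfrac14\gamma^\top G^+\gamma=\min L_s-(1-\alpha)^2y_i^2\tau_i.$$

b) Every pattern satisfies $0\le\min L_s\le L_s(0)=\|y\|^2$, which bounds the number of switches. At termination, $L=L_s$ near the minimizer $w$ of $L_s$. So $w$ is a local minimum of $L$, and $L(w)=\min L_s\le L(w^0)$.

c) Take patterns as solutions, $\min L_s$ as the cost, and single switches as the neighbourhood. Costs are computable in polynomial time. They are rationals of polynomial bit length, so scaling and rounding converts them to integers in the same order. By a), a locally optimal pattern passes the termination test, and its minimizer is a local minimum of $L$. ∎

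## B Proofs of Section 4

### B.1 Proof of Lemma 4.4

a) Let $x$ be Boolean. The argument in (4) is at least $\frac12$ if all input literals are true, and at most $-\frac12$ otherwise.

The argument in (5) is at most $-1+\eta$ if $x$ does not match $\pi$. If $x$ matches $\pi$, the argument is at least $1-\eta$ when $b_k=1$, and equals $\eta(2f_k-1)$ when $b_k=0$.

This proves a). It also shows that the number of active hinges in $E_k$ is

$$(b_k\vee f_k)\cdot(\text{number of satisfied clauses of slot }k).\tag{7}$$

b) Fix any set $A$. First let $u$ be a gate of slot $k$ on level $\ell$. Its own term $E_u$ contributes $\omega_u$ to $F_u^A$ if its hinge is in $A$, and $-\omega_u$ otherwise. The table lists all other contributions, using (3) and $|\Pi_k|\le4P$.

| Source | Applies to | Bound on absolute value | Type |
|---|---|---|---|
| Gates of slot $k$ with input $u$ | any gate | $\omega_u/4-4\rho_\ell$ | light |
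| Readers on level $\ell+1$ | $z_{k,i}$ | $12P\rho_\ell/R\le\rho_\ell$ | light |
| $E_k$, through the flag | $f_k$ | $16P\eta W_k\le\rho_\ell$ | light |
| Readers on level $\ell-1$ | $z_{k,i}$ | $12PR\rho_\ell$ | heavy |
| $E_k$, through the clauses | $z_{k,i}$ and check gates | $16PR^2\rho_\ell$ | heavy |

The light contributions total at most $\omega_u/4$ in absolute value. Each heavy contribution is an integer multiple of $4R\rho_\ell$. Since $\nu_u$ divides $R$, it is an even multiple of $\omega_u$. Thus $F^A_u$ lies within $\omega_u/4$ of an odd multiple of $\omega_u$, and

$$\rho_\ell\le\tfrac34\omega_u\le|F_u^A|\le30PR^2\rho_\ell\le R^3\rho_\ell.$$

Now let $u=b_k$. If $q$ hinges of $E_k$ lie in $A$, then $E_k$ contributes $(2q-2c_k+1)W_k$. This is an odd multiple of $W_k$, of absolute value at most $8PW_k$.

All other contributions come from at most $P$ gates on levels $\ge\ell-1$ and at most $P$ slot terms on levels $>\ell$. Their total absolute value is at most

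$$4P^2R\rho_\ell+16P^2W_k/R=20P^2W_k/R\le W_k/4.$$

Hence $\rho_\ell\le\frac34W_k\le|F_u^A|\le(8P+1)W_k\le R^3\rho_\ell$.

c) At an equilibrium, the estimates above give two rules.

- A gate with no heavy contribution equals the conjunction of its inputs.
- $b_k=1$ if and only if the number in (7) equals $c_k$.

Monitor gates never have heavy contributions. By the first rule, $f_k=1$ exactly when all clauses of slot $k$ hold.

Suppose $b_k=1$. By the second rule all clauses hold. The check is then evaluated correctly and accepts, so $v(z_k)\ge\theta_k$.

Suppose $b_k=0$. If $f_k$ were $1$, then (7) would equal $c_k$, contradicting the second rule. So $f_k=0$, and no hinge of $E_k$ is active. Every reader of $z_k$ has the false input $b_k$, so its hinge is also inactive.

No gate of slot $k$ therefore has a heavy contribution, and all are evaluated correctly. In particular, $z_k$ is a best candidate in $Z_\ell$ and all gate clauses hold. Since $f_k=0$, the output clause must fail. Hence $\max_{z\in Z_\ell}v(z)=v(z_k)<\theta_k$. ∎

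### B.2 Proof of Lemma 4.5

*Construction.* Let $N=R^8$, which is polynomially bounded. For a variable $u$ on level $\ell$, let $S_u=R^7\rho_\ell$. This is a perfect square because $R$ is. Obtain $E(t,x)$ from $E(x)$ by multiplying the constant term of each hinge argument by $t$, and put

$$K(t,x)=E(t,x)+\sum_{u\in U}\frac{2S_u}{N}\sum_{q=1}^N\Big[x_u-\frac{q-1/2}{N}\,t\Big]_+.$$

Call the new hinges *stairs*. Using $[r]_+=(|r|+r)/2$, write

$$K(w)=\|B_1w\|_1+\gamma_0t+\sum_u\gamma_ux_u,$$

where $B_1$ has one row per hinge, a positive multiple of its argument. Let $\Gamma\ge1$ be the least integer that bounds the sum of the absolute values of all entries of $B_1$ and all $\gamma_u$. Let $M=4\Gamma^2$, and let $S_0$ be the least power of four with $S_0\ge N(\Gamma+PM+1)$.

The rows of $B$ are those of $B_1$, the forms $Mt+\gamma_ux_u$ for $u\in U$, and the form $2S_0t$. Set $D^2=\operatorname{diag}(S_0,(S_u)_{u\in U})$. All rows are nonzero, and the densest ones, from (5), have at most six nonzero entries. The number of rows and all bit lengths are polynomial.

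*The coordinate $t$.* Assume (6). Negating $(w,\chi)$ if necessary, we may suppose that the row $2S_0t$ has sign $+1$. The second condition in (6) gives

$$|t-1|\le\frac{\Gamma+PM+1}{2S_0}\le\frac1{2N},\qquad |x_u|\le\frac{\Gamma+1/2}{2S_u}\le\Gamma.$$

Thus $Mt\ge2\Gamma^2>|\gamma_ux_u|$, so every row $Mt+\gamma_ux_u$ has sign $+1$.

*The coordinates $x_u$.* Let $A$ be the set of hinges of $E$ with sign $+1$. The stairs of $u$ have strictly increasing thresholds, so those with sign $+1$ are the first $q_u$, for some $0\le q_u\le N$. Then

$$(B^\top\chi)_u=F^A_u+2S_uq_u/N,\qquad\text{so}\qquad x_u-\frac{q_u}N=\frac{F_u^A+\xi_u}{2S_u}\quad\text{with }|\xi_u|\le\tfrac12.$$

By Lemma 4.4 b) and $\rho_\ell\ge1$, this difference has the sign of $F_u^A$, and

$$\frac1N<\frac{1}{4R^7}\le\Big|x_u-\frac{q_u}N\Big|\le R^{-4}.\tag{8}$$

If $q_u<N$, stair $q_u+1$ gives $x_u\le(q_u+\frac12)t/N\le(q_u+1)/N$. By (8), this is impossible when $F^A_u>0$.

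If $q_u>0$, stair $q_u$ gives $x_u\ge(q_u-\frac12)t/N\ge(q_u-1)/N$. By (8), this is impossible when $F_u^A<0$.

So $\bar x_u:=q_u/N$ is $1$ when $F_u^A>0$ and $0$ when $F_u^A<0$. Moreover, $\|(t,x)-(1,\bar x)\|_\infty\le R^{-4}$, so $x$ rounds to $\bar x$.

*The active hinges.* In each hinge argument of $E(t,x)$, the absolute values of the coefficients sum to at most $14$. The argument therefore changes by at most $14R^{-4}<\eta$ between $(1,\bar x)$ and $(t,x)$. Lemma 4.4 a) gives $A=A(\bar x)$, so $\bar x$ is an equilibrium. ∎

### B.3 Proof of Theorem 4.1

Membership in PLS is Theorem 3.1 c). For hardness, take $B$ and $D$ from Lemma 4.5. Put

$$\delta_j=\frac1{J\,\|D^{-1}\beta_j\|_1},\qquad \epsilon=\min_j\delta_j.$$

For case a) let $\epsilon_j=\epsilon$, and for case b) let $\epsilon_j=\delta_j$. Define $p_j=\epsilon_jD^{-1}\beta_j$, so that $\|p_j\|_1\le1/J$.

*Whitening.* Since $\sum_j\|p_j\|_1^2\le1$, the matrix $Q=\mathrm{Id}-\sum_jp_jp_j^\top$ is diagonally dominant with nonnegative diagonal. It is therefore a nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_{i'})(e_i\pm e_{i'})^\top$.

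A positive rational $r/r'$ is a sum of $O(\log(2rr'))$ rational squares. To see this, write it as $rr'/r'^2$, expand $rr'$ in binary, and note that each power of two is a sum of at most two squares. We can thus compute polynomially many rational vectors $q_l$, each with at most two nonzero entries, such that $Q=\sum_lq_lq_l^\top$.

*The data.* Use the examples

$$(p_j,\ \epsilon/\epsilon_j),\qquad(-p_j,\ \epsilon/\epsilon_j),\qquad(q_l,\,0),\qquad(-q_l,\,0).$$

They satisfy $\sum_ia_ia_i^\top=2\,\mathrm{Id}$, and each input has at most six nonzero entries. In case a) the labels are binary. In case b) they lie in $[0,1]$, and $\|p_j\|^2\ge1/(6J^2)$. Since $n\ge2J$, each $i\in I$ then has

$$\tau_i\ge\frac1{6J^2(2+\lambda)}\ge\frac1{(3+2\lambda)n^2}.$$

*The loss.* For all real $r$ and $y$,

$$(\phi(r)-y)^2+(\phi(-r)-y)^2=(1+\alpha^2)r^2-2(1-\alpha)y|r|+2y^2.\tag{9}$$

Summing over the pairs of examples, with $\kappa=1+\alpha^2+\lambda$, gives

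$$L(w')=\kappa\|w'\|^2-2(1-\alpha)\epsilon\,\|BD^{-1}w'\|_1+\|y\|^2.$$

With $\mu=2(1-\alpha)\epsilon/\kappa$, this reads $L(\mu Dw)=\kappa\mu^2\,\Phi(w)+\|y\|^2$.

*Decoding.* Let $\epsilon_0=\kappa\mu/(2\max_iD_{ii})$, which has polynomial bit length. Suppose that $L$ is differentiable at $w'=\mu Dw$ with $\|\nabla L(w')\|\le\epsilon_0$. By Proposition 2.2 b), this covers every local minimum.

By Proposition 2.2 a), no entry of $Bw$ vanishes. For $\chi=\operatorname{sign}(Bw)$,

$$2D^2w-B^\top\chi=\nabla\Phi(w)=D\,\nabla L(w')/(\kappa\mu),$$

so (6) holds. Lemma 4.5 gives an equilibrium, Lemma 4.4 c) a stable ladder, and Lemma 4.3 a locally maximal cut. All steps take polynomial time, so Theorem 2.1 finishes the proof. ∎

### B.4 Proof of Corollary 4.6

For $\alpha=-1$ and $\lambda=0$, the function $L_s$ is the least-squares objective for the signs $s$. A pattern that passes the termination test of Algorithm 1 gives a fixed point, once the signs outside $I$ are chosen to agree with $\langle a_i,w\rangle$. This proves membership in PLS.

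For hardness, use the data of Appendix B.3 without the mirrored examples. Then $\sum_ia_ia_i^\top=\mathrm{Id}$. Let $(s,w')$ be a fixed point, and let $\chi$ collect the signs of the examples $p_j$. The normal equations give $w'=\epsilon D^{-1}B^\top\chi$. Hence $w=D^{-1}w'/(2\epsilon)$ satisfies $2D^2w=B^\top\chi$ and $\chi_j\langle\beta_j,w\rangle\ge0$ for all $j$. So (6) holds, and we decode as before. ∎

### B.5 Proof of Proposition 4.7

It is NP-hard to decide whether an unweighted graph without isolated vertices has a cut with more than $k$ edges. We may assume that $k$ is at most the number of edges. For $w=(t,x)$ define

$$\Psi(w)=\sum_{\text{edges }ij}|x_i-x_j|-2k|t|-\sum_i\deg(i)\big(|x_i+t|+|x_i-t|-2|t|\big).$$

The last bracket equals $2[\,|x_i|-|t|\,]_+$. Clipping $x_i$ to $[-|t|,|t|]$ therefore does not decrease $\Psi$. On this box $\Psi$ is convex in $x$, so its maximum is attained at a vertex and equals $2|t|(\mathrm{maxcut}-k)$. Thus $\Psi$ takes a positive value if and only if $\mathrm{maxcut}>k$.

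Write $\Psi$ as a sum of polynomially many terms $y\,|\langle a,w\rangle|$ with $y=\pm1$, repeating terms according to their coefficients. For each term, include the examples $(a,y)$ and $(-a,y)$. By (9),

$$L(w)=w^\top Hw-2(1-\alpha)\Psi(w)+n.$$

The matrix $H$ is positive definite because all the forms $x_i\pm t$ occur.

If $\Psi\le0$ everywhere, then $L$ is strictly increasing along each ray from the origin, so the origin is the only local minimum. If $\Psi(w)>0$ for some $w$, then $L$ initially decreases along $w$, so the origin is not a local minimum. Testing whether a returned local minimum is zero decides the instance. ∎
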